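\documentclass{elsarticle}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sz}[1]{\langle #1\rangle}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Asymptotically fastest recovery of feasibility in stochastic predictive control with bounded inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A chance-constrained predictive controller driven by unbounded noise meets infeasible problems, and should then regain feasibility as soon as it can. We show how to do this for stabilizable linear systems with spectral radius at most one, hard input bounds, and martingale-difference noise of bounded covariance. One convex constraint on the first input, used only at infeasible states, is added to the relaxation cascade of Deori, Garatti and Prandini. If the feasible states form a bounded neighbourhood of the origin and small disturbances have positive probability, the expected recovery time is $\tau_*+O(\tau_*^{1-1/(2\nu)})$. Here $\tau_*$ is the optimum for a controller that knows the future noise, and $\nu$ is the size of the largest Jordan block on the unit circle. For i.i.d.\ power-law noise whose heaviest tail excites such a block, large violations occur at the optimal rate up to a constant factor. For Gaussian noise exciting such a block, the optimal order of the exponent is attained at an arbitrarily small relative cost in time. We also obtain a necessary and sufficient condition for bounded inputs to keep the $q$-th moment of these systems bounded, for $q\ge2$ and centered i.i.d.\ noise. This settles mean-square boundedness in the Lyapunov-unstable case. Without the added constraint, the scenario cascade with quadratic loss diverges almost surely on a triple integrator for every horizon of length at least three.
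\end{abstract}

\end{frontmatter}

\section{Introduction}

Let a plant with measured state $x_t\in\R^n$ evolve as
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad u_t\in U\subset\R^m,
\end{equation}
where $U$ is bounded and the disturbance $w_t$ may have unbounded support. A stochastic Model Predictive Control (MPC) scheme selects at every step the parameters $\lambda$ of a disturbance feedback policy over $M$ steps by solving
\begin{equation}\label{eq:original}
\min_\lambda J(\lambda)\quad\text{subject to}\quad
\Prb\{\mathbf u\in U^M,\ g(\mathbf x,\mathbf u)\le0\}\ge1-\epsilon,
\end{equation}
where $\mathbf x$ and $\mathbf u$ are the predicted states and inputs. Only the first input is applied. That input is deterministic, so the bound on it is hard.

Let $F$ be the set of states at which \eqref{eq:original} is feasible. One may equally let $F$ refer to a scenario approximation of \eqref{eq:original} with a fixed sample. Unbounded noise eventually pushes the state out of $F$. Deori, Garatti and Prandini \cite{DGP} respond with a cascade of two programs:
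\begin{subequations}\label{eq:cascade}
\begin{align}
&\min_{\lambda,\,h\ge0}L(h)&&\text{subject to}\quad\Prb\{\mathbf u\in U^M,\ g(\mathbf x,\mathbf u)\le h\}\ge1-\epsilon,\label{eq:first}\\
&\min_{\lambda}J(\lambda)&&\text{subject to}\quad\Prb\{\mathbf u\in U^M,\ g(\mathbf x,\mathbf u)\le h^o\}\ge1-\epsilon,
\end{align}
\end{subequations}
where $h^o$ solves \eqref{eq:first}. The cascade is always feasible and reduces to \eqref{eq:original} on $F$. Its stated purpose outside $F$ is the quickest possible return to feasibility. The theorem in \cite{DGP}, however, concerns a single solution of the scenario version of \eqref{eq:cascade}. It leaves open whether the closed loop returns to $F$, how long the return takes, and how large the violations become.

This paper studies these questions for stabilizable plants whose spectral radius is at most one. In the noise-free case these are exactly the plants that bounded inputs can stabilize globally \cite{YSS}. Jordan blocks on the unit circle are allowed, and $U$ may be arbitrarily small compared with the noise.

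It turns out that minimizing the relaxation can destroy recovery altogether: on a triple integrator it drives the state to infinity with probability one. We therefore put a third program in front of the cascade. It depends only on the current state, and it restricts the first input to a convex set. Assuming that $F$ is bounded and that the noise is a martingale difference sequence with bounded covariance, we prove the following.
\begin{enumerate}
\item If $F$ is a neighbourhood of the origin and small disturbances have positive probability, the expected recovery time is optimal up to a term of lower order. The comparison includes controllers that know the entire noise sequence in advance.
\item At all times, the probability of $|x_t|>R$ is controlled by the integrated tail of the noise at level $R^{1/\nu}$, where $\nu$ is the size of the largest Jordan block on the unit circle. For i.i.d.\ noise that excites such a block, the best possible violation rate is of order $R^{-(\alpha-1)/\nu}$ for tails of index $\alpha$, and is $\exp(-\Theta(R^{1/\nu}))$ in the Gaussian case. The scheme attains both rates, the second with a tuning that costs an arbitrarily small fraction of the recovery time.
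\item For i.i.d.\ noise and $q\ge2$, an explicit moment condition is necessary and sufficient for some controller to keep $\E|x_t|^q$ bounded. In particular, $2\nu+1$ moments of the noise suffice for mean-square boundedness, and fewer do not suffice in general.
\end{enumerate}
The results concern distant states and large violations, with constants that depend on the plant. We do not claim that the unrelaxed constraints hold with frequency $1-\epsilon$, which may be impossible for every controller.

\subsection{Paper structure}

Related work and notation occupy the rest of this section. Section~\ref{sec:scheme} defines the scheme and Section~\ref{sec:results} states its properties, which are proved in Section~\ref{sec:proofs}. The examples in Section~\ref{sec:examples} show that the added program is needed and that the exponent in the time estimate is sharp.

\subsection{Bibliographical remarks}

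The choice between minimizing the size and the duration of a violation is discussed for deterministic MPC in \cite{SR}. The closed-loop analysis of scenario MPC in \cite{SFFM} assumes that feasibility is never lost. Indirect feedback \cite{HWZ} avoids infeasibility by constraining a nominal state, with probabilistic input constraints. Recent designs for hard input bounds and unbounded noise include \cite{KTF,LSNP}. To our knowledge, no earlier stochastic MPC scheme has been shown to achieve an asymptotically minimal recovery time. For noise-free systems of oscillators, asymptotically time-optimal feedback is constructed in \cite{FO}.

Mean-square boundedness with bounded inputs is established in \cite{RCMHL,CRHL} for Lyapunov-stable $A$ and noise with bounded fourth moments. The idea of enforcing it in MPC through a drift constraint appears in \cite{HCCRL}. It is impossible when unbounded noise excites an eigenvalue outside the unit disc. The remaining case, nontrivial Jordan blocks on the unit circle, is left open in \cite{CRHL}; the double integrator is studied in \cite{SS}. Theorem~\ref{th:moments} covers every Jordan structure. For a scalar integrator, the loss of one moment and the integrated tail are classical facts of queueing theory \cite{KW,Ver}.

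Several of our tools are known. The matrices $P_s$ below come from the parametric Lyapunov approach to low-gain design \cite{ZLD}, and scheduling a low gain on the state goes back at least to \cite{Meg}. The shifted-plan argument is that of open-loop feedback control \cite{Ber}. The passage from drift to tail bounds follows \cite{Haj} and the last-exit decomposition of \cite{PR}. What is new in the construction is the joint optimization of a free horizon and of the time scale of an expected low-gain terminal cost.

\subsection{Notation and assumptions}

\begin{assumption}\label{as:plant}
The pair $(A,B)$ is stabilizable and $A$ has spectral radius at most one. The set $U$ is compact and convex, with $0$ in its interior. The set $F$ is bounded and Borel.
\end{assumption}

Let $(\cF_t)$ be a filtration such that $w_t$ is $\cF_{t+1}$-measurable. An input is \emph{causal} if $u_t$ is $\cF_t$-measurable. The initial state is deterministic.

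\begin{assumption}\label{as:noise}
$\E[w_t\mid\cF_t]=0$ and $\E[w_tw_t^T\mid\cF_t]\preceq\sigma^2I$ for a known $\sigma>0$.
\end{assumption}

The third assumption is used only for recovery times.

\begin{assumption}\label{as:small}
The origin is interior to $F$. For each $\eta>0$ there is $p_\eta>0$ such that $\Prb\{|w_t|\le\eta\mid\cF_t\}\ge p_\eta$ for all $t$.
\end{assumption}

Split $x=x^c+x^d$ along the invariant subspaces of the critical (modulus one) and decaying eigenvalues. Let $(A_c,B_c)$ and $(A_d,B_d)$ be the two subsystems. Fix complex linear coordinates $z_i(x)$ that respect this splitting and in which each critical Jordan block $b$, of size $\nu_b$, has the form $\lambda_b(I+N)$, with $N$ the lower shift. Conjugate blocks are given conjugate coordinates, and blocks with a real eigenvalue real ones. Put $\nu=\max_b\nu_b$, with $\nu=1$ if there is no critical block.

The $j$-th coordinate of a critical block has \emph{weight} $j$, and decaying coordinates have weight $1$. With $j_i$ the weight of $z_i$, define
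\[
\sz{x}=\max_i|z_i(x)|^{1/j_i},
\]
and let $\sz{x}_b$ be the same maximum over block $b$. The function $\sz{\cdot}$ is subadditive, and $\sz{x}\le C(1+|x|)$.

The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the data in the assumptions, but not on $t$, $R$, or the variables $k$ and $s$ introduced below.

\section{A recovery step for the cascade}\label{sec:scheme}

For a time scale $s\ge2$, let
\[
G_s=\sum_{k\ge1}\Big(1-\frac1s\Big)^kA_c^{-k}B_cB_c^T(A_c^{-k})^T .
\]
This matrix is positive definite and solves the Lyapunov equation
\begin{equation}\label{eq:lyap}
A_cG_sA_c^T=(1-1/s)(G_s+B_cB_c^T).
\end{equation}
Let $\Pi$ solve $A_d^T\Pi A_d=\Pi-I$, and define $P_s$ by
\[
\|x\|_s^2=x^TP_sx=(x^c)^TG_s^{-1}x^c+\frac1s(x^d)^T\Pi x^d .
\]

The design uses three positive constants $a,\mu,s_0$, which are specified in Section~\ref{sec:norms} in terms of $A,B,U,\sigma$. It also uses a tuning parameter $\delta\in[0,1]$. The \emph{recovery program} at $x$ is
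\begin{align}
V(x)=\min\ \ &k+a(s+\mu Q)\label{eq:V}\\
\text{subject to}\ \ &Q=\|\bar x_k\|_s^2+\sigma^2\sum_{i=0}^{k-1}\tr\big((A^i)^TP_sA^i\big),\nonumber\\
&\bar x_0=x,\quad\bar x_{i+1}=A\bar x_i+B\bar u_i,\quad\bar u_i\in U\quad(0\le i<k),\nonumber\\
&k\in\{0,1,2,\dots\},\quad s\in\{s_0,2s_0,4s_0,\dots\},\quad s\ge\delta k.\nonumber
\end{align}
The program plans $k$ steps with full input authority. The quantity $Q$ bounds the expected terminal error of the plan. The term $a(s+\mu Q)$ accounts for the time that a low-gain controller needs to remove that error.

Only finitely many pairs $(k,s)$ can be optimal, and each gives a convex problem with a quadratic cost. Select an optimal pair by a fixed rule. If $k\ge1$, let $\cU(x)$ be the set of first inputs $\bar u_0$ of the optimal plans for this pair. If $k=0$, let
\[
\cU(x)=\{u\in U:\ \|Ax+Bu\|_s^2\le(1-1/s)\|x\|_s^2\}.
\]
The set $\cU(x)$ is compact and convex, and Section~\ref{sec:norms} shows that it is nonempty.

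The \emph{recovery scheme} operates as follows.
\begin{itemize}
\item If $x_t\in F$, it applies the first input of \eqref{eq:original}.
\item If $x_t\notin F$, it solves \eqref{eq:cascade}, or its scenario version, with the first input restricted to $\cU(x_t)$, and applies that input.
\end{itemize}
The restricted cascade is feasible, since one can set the later inputs to zero and take $h$ large. Our proofs use only that the input is causal and that
\begin{equation}\label{eq:rule}
u_t\in U\ \text{ for all }t,\qquad u_t\in\cU(x_t)\ \text{ whenever }x_t\notin F.
\end{equation}
The results thus hold for all choices of $L$, $J$, $M$ and the scenarios.

\section{Closed-loop guarantees}\label{sec:results}

\subsection{Recovery time}

Let $\tau=\inf\{t\ge0:x_t\in F\}$. Let $T(x)$ be the least number of steps in which the noise-free plant can be steered from $x$ into $F$. Let $\tau_*(x)$ be the infimum of $\E\tau$ over all $U$-valued input processes, causal or not, when $x_0=x$.

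\begin{theorem}\label{th:time}
Let Assumptions~\ref{as:plant}--\ref{as:small} hold. There is a constant $C$, independent of $x$ and $\delta$, such that for every $x_0=x\notin F$ the recovery scheme satisfies
\begin{equation}\label{eq:upper}
\E\tau\le(1+C\delta)\,T(x)+C\,T(x)^{1-\frac1{2\nu}},
\end{equation}
whereas
\begin{equation}\label{eq:lower}
\tau_*(x)\ge T(x)-C\,T(x)^{1-\frac1{2\nu}}.
\end{equation}
Consequently $\E\tau\le(1+C\delta)\tau_*(x)+C\tau_*(x)^{1-1/(2\nu)}$, with a larger $C$.
\end{theorem}

\emph{Proof:} see Section~\ref{sec:prooftime}.\medskip

With $\delta=0$, the ratio $\E\tau/\tau_*$ tends to one as $\tau_*\to\infty$, uniformly in the initial state. To first order, knowing the future noise does not speed up recovery.

\subsection{Frequency of large violations}

\begin{theorem}\label{th:tail}
Let Assumptions~\ref{as:plant} and \ref{as:noise} hold, and run the recovery scheme from any $x_0$.
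\begin{itemize}
\item[(a)] Let $\omega$ be a random variable such that $\Prb\{\sz{w_t}>y\mid\cF_t\}\le\Prb\{\omega>y\}$ for all $t$ and $y$. For each $p>0$ there are $C,c>0$ such that
\[
\sup_t\Prb\{|x_t|>R\}\le C\,\E\big(\omega-cR^{1/\nu}\big)_++CR^{-p},\qquad R\ge1 .
\]
In particular, $\sup_t\E|x_t|^q<\infty$ if $q>0$ and $\E\,\omega^{q\nu+1}<\infty$.
\item[(b)] Suppose that $\E[e^{\gamma|w_t|}\mid\cF_t]$ is uniformly bounded for some $\gamma>0$, and that $\delta>0$ or $\nu=1$. Then there are $C,c>0$ such that
\[
\sup_t\Prb\{|x_t|>R\}\le C\exp(-cR^{1/\nu}),\qquad R\ge1 .
\]
\end{itemize}
The constants may depend on $x_0$ and $\delta$.
\end{theorem}

\emph{Proof:} see Section~\ref{sec:prooftail}.\medskip

The next theorem limits what any controller can achieve. It is stated for the long-run violation rate
\[
\pi(R)=\liminf_{H\to\infty}\frac1H\sum_{t<H}\Prb\{|x_t|>R\}.
\]

\begin{theorem}\label{th:converse}
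Let Assumption~\ref{as:plant} hold, and let the $w_t$ be i.i.d., centered and square integrable. Let $b$ be a critical block. There are $C,c,R_0>0$ such that every $U$-valued input process, causal or not, satisfies
\[
\pi(R)\ge c\,R^{1/\nu_b}\,\Prb\{\sz{w_0}_b>CR^{1/\nu_b}\},\qquad R\ge R_0 .
\]
If $w_0$ is Gaussian and its weight-one coordinate in block $b$ is not almost surely zero, then also $\pi(R)\ge\exp(-CR^{1/\nu_b})$ for $R\ge R_0$.
\end{theorem}

\emph{Proof:} see Section~\ref{sec:proofconverse}.\medskip

Take a block with $\nu_b=\nu$. If the tails of $\sz{w_0}$ and $\sz{w_0}_b$ are both of order $y^{-\alpha}$, the two theorems give the same rate $R^{-(\alpha-1)/\nu}$. In the Gaussian case they show that the smallest bound on $|x_t|$ that can be respected with frequency $1-\epsilon$ is of order $\log^\nu(1/\epsilon)$ as $\epsilon\to0$. The recovery step achieves these rates while knowing nothing about the noise except $\sigma$.

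\subsection{When bounded inputs can bound the moments}

\begin{theorem}\label{th:moments}
Let $A,B,U$ satisfy Assumption~\ref{as:plant}, let the $w_t$ be i.i.d.\ and centered, and let $q\ge2$. A causal $U$-valued input with $\sup_t\E|x_t|^q<\infty$ exists if and only if
\[
\E|w_0|^q<\infty\qquad\text{and}\qquad\E\,\sz{w_0}_b^{\,q\nu_b+1}<\infty\quad\text{for every critical block }b.
\]
The condition is necessary for non-causal inputs too.
\end{theorem}

\emph{Proof:} see Section~\ref{sec:proofmoments}.\medskip

For example, a double integrator can be kept bounded in mean square exactly when the velocity noise has a finite moment of order $5$ and the position noise has one of order $5/2$. The size of $U$ plays no role. The controller in this theorem treats the blocks separately. The recovery scheme itself suffices when $\E\sz{w_0}^{q\nu+1}<\infty$.

\section{Proofs}\label{sec:proofs}

\subsection{The norms and the design constants}\label{sec:norms}

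\begin{lemma}\label{lem:norms}
There are $s_1\ge2$ and $C_0$ such that, for all real $s\ge s_1$ and all $x$:
\begin{itemize}
\item[(a)] $C_0^{-1}\|x\|_s^2\le\sum_is^{1-2j_i}|z_i(x)|^2\le C_0\|x\|_s^2$;
\item[(b)] some $u\in\R^m$ satisfies $|u|^2\le C_0\|x\|_s^2/s$ and $\|Ax+Bu\|_s^2\le(1-1/s)\|x\|_s^2$;
\item[(c)] $\|A^kx\|_s\le C_0(1+|k|/s)^{\nu-1}\|x\|_s$ for $k\ge0$, and the same holds for $A_c^k$ on the critical subspace for all integers $k$.
\end{itemize}
\end{lemma}

\noindent\emph{Proof.} (a) Only the critical part needs an argument. Work in the coordinates $z_i$ and let $D_s=\operatorname{diag}(s^{j_i-1})$. On each block, $D_s^{-1}(I+N)D_s=I+N/s$. Moreover $D_s^{-1}B_c\to B^0$ as $s\to\infty$, where $B^0$ keeps the weight-one rows of $B_c$ and is zero elsewhere.

Group the coordinates of $s^{-1}D_s^{-1}G_sD_s^{-1}$ by eigenvalue. An entry associated with eigenvalues $\lambda,\lambda'$ has the form
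\[
\frac1s\sum_{k\ge1}(\lambda'/\lambda)^k(1-1/s)^kf_s(k/s),
\]
where the polynomials $f_s$ have bounded degree and convergent coefficients. If $\lambda\ne\lambda'$, summation by parts shows that the entry is $O(1/s)$. If $\lambda=\lambda'$, it is a Riemann sum. The diagonal group of $\lambda$ therefore converges to
\[
\int_0^\infty e^{-\theta}\,e^{-\theta N_\lambda}B^0_\lambda(B^0_\lambda)^*e^{-\theta N_\lambda^*}\,d\theta,
\]
where the subscript restricts a matrix to the blocks with eigenvalue $\lambda$.

A null vector $v$ of this matrix satisfies
\[
\sum_b\Big(\sum_j\bar v_{b,j}\frac{(-\theta)^{j-1}}{(j-1)!}\Big)\beta_b=0\quad\text{for all }\theta\ge0,
\]
where $\beta_b$ is the weight-one row of $B_c$ in block $b$. By the Hautus test, the rows $\beta_b$ belonging to one eigenvalue are linearly independent. Hence $v=0$. The limit of $s^{-1}D_s^{-1}G_sD_s^{-1}$ is thus positive definite, and inversion gives (a).

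(b) Completing the square and using \eqref{eq:lyap},
\[
\min_u\big\{|u|^2+\|A_cx^c+B_cu\|_s^2\big\}
=(A_cx^c)^T(G_s+B_cB_c^T)^{-1}A_cx^c=(1-1/s)\|x^c\|_s^2 .
\]
The minimizer satisfies $u=-B_c^TG_s^{-1}(A_cx^c+B_cu)$. By (a), $B_c^TG_s^{-1}B_c$ has norm $O(1/s)$, which gives the bound on $|u|$. For some $\rho<1$,
\[
\|A_dx^d+B_du\|_s^2\le\rho\|x^d\|_s^2+(C/s)|u|^2 .
\]
Take $s_1$ so large that $C/s_1\le1$ and $\rho\le1-1/s_1$, and add the two displays.

(c) This follows from (a), since $(I+N/s)^k$ has norm at most $C(1+|k|/s)^{\nu-1}$ and the powers of $A_d$ are bounded. \qed\medskip

By (a), for $s'\ge s\ge s_1$,
\begin{equation}\label{eq:scales}
c\,(s/s')^{2\nu-1}P_s\preceq P_{s'}\preceq C(s/s')P_s,\qquad P_s\preceq(C/s)I .
\end{equation}
We can therefore fix a power of two $\Lambda$ and a number $\Gamma\ge1$ such that $P_{\Lambda s}\preceq P_s/2$ and $P_s\preceq\Gamma P_{2s}$ for all $s\ge s_1$. Let $U$ contain the centered ball of radius $r_U$. The design constants are
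\[
a=4\Gamma,\qquad\mu=2C_0\Lambda/r_U^2,
\]
and any $s_0\ge s_1$ such that $a\mu\sigma^2\tr P_s\le1$ for all $s\ge s_0$.

Consider an optimum of \eqref{eq:V}. Replacing $s$ by $\Lambda s$ cannot lower the cost, so $s+\mu Q\le\Lambda s+\mu Q/2$. Hence
\begin{equation}\label{eq:Qup}
\mu Q\le2\Lambda s .
\end{equation}
When $k=0$, the input of Lemma~\ref{lem:norms}(b) therefore lies in $U$, and $\cU(x)$ is nonempty. If $k=0$ and $s>s_0$, comparison with $s/2$ gives
\begin{equation}\label{eq:Qlow}
\mu Q\ge s/(2\Gamma).
\end{equation}

We shall also use the bounds
\begin{equation}\label{eq:Vsize}
V(x)\le C(1+\sz{x}),\qquad|x^c|\le C\,V(x)^\nu .
\end{equation}
For the first, take $k=0$ and the smallest admissible $s\ge\sz{x}$; then $\|x\|_s^2\le Cs$. For the second, put $v=V(x)\ge k+s$ and write
\[
x^c=A_c^{-k}\bar x_k^c-\sum_{i<k}A_c^{-1-i}B_c\bar u_i .
\]
Lemma~\ref{lem:norms}(c), \eqref{eq:scales} and \eqref{eq:Qup} give $\|x^c\|_v\le C\sqrt s+Ck/\sqrt v\le C\sqrt v$. Lemma~\ref{lem:norms}(a) then gives $|x^c|\le Cv^\nu$.

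\subsection{One step of the closed loop}

Let $S$ be the set of states outside $F$ whose selected pair is $(k,s)=(0,s_0)$. By \eqref{eq:Qup} and \eqref{eq:Vsize}, $V$ is bounded on $S\cup F$, say by $\bar V$. Write $V_t=V(x_t)$ and $\kappa=1/(2\nu-1)$.

\begin{lemma}\label{lem:drift}
Under Assumptions~\ref{as:plant} and \ref{as:noise} and rule \eqref{eq:rule}, on $\{x_t\notin F\}$ we have $V_{t+1}\le V_t+\Delta_t$ for an $\cF_{t+1}$-measurable $\Delta_t$ such that
\begin{align}
\E[\Delta_t\mid\cF_t]&\le-1+2\cdot\mathbf 1_{\{x_t\in S\}},\label{eq:d1}\\
\Delta_t&\le C\sz{w_t}^{1/\nu}\big(V_t+\sz{w_t}\big)^{1-1/\nu},\label{eq:d2}\\
|\Delta_t|&\le C(1+\ell_t|w_t|).\label{eq:d3}
\end{align}
Here $\ell_t$ is $\cF_t$-measurable and $\ell_t^2\le CV_t^{1-\kappa}$. If $\delta>0$ or $\nu=1$, then $\ell_t$ is uniformly bounded.
\end{lemma}

\noindent\emph{Proof.} Omit the index $t$. Let $(k,s)$ be the selected pair, and put $\ell=(1+k/s)^{\nu-1}$. This is bounded if $\delta>0$ or $\nu=1$. If $k\ge\nu\ge2$, the last coordinate of a largest block gives
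\[
Q\ge c\,s^{1-2\nu}\sum_{i<k}\binom{i}{\nu-1}^2\ge c\,(k/s)^{2\nu-1}.
\]
By \eqref{eq:Qup}, $k/s\le Cs^\kappa$ in that case. In all cases, therefore,
\begin{equation}\label{eq:ell}
\ell^2\le Cs^{1-\kappa}\le CV(x)^{1-\kappa}.
\end{equation}

If $k\ge1$, take an optimal plan that starts with the applied input $u$, and set
\[
\xi=\bar x_k,\qquad y=A^{k-1}w,\qquad g_0=1+a\mu\sigma^2\tr\big((A^{k-1})^TP_sA^{k-1}\big).
\]
If $k=0$, set
\[
\xi=Ax+Bu,\qquad y=w,\qquad g_0=a\mu\|x\|_s^2/s .
\]
In both cases $\|\xi\|_s^2\le Q\le Cs$. Also $0\le g_0\le C$, by \eqref{eq:Qup} if $k=0$, and by $g_0\le1+C\ell^2/s$ if $k\ge1$.

At the successor state $x^+$, use the same $s$ and the remainder of the plan, which has length $(k-1)_+$. Its terminal state is $\xi+y$. Hence
\begin{equation}\label{eq:cand}
V(x^+)-V(x)\le\Delta':=-g_0+a\mu\big(2\xi^TP_sy+\|y\|_s^2\big).
\end{equation}
If $k\ge1$, the conditional mean of $\Delta'$ is at most $-1$. If $k=0$, it is at most $1-g_0$, and $g_0\ge2$ outside $S$ by \eqref{eq:Qlow}. Thus $\Delta'$ satisfies \eqref{eq:d1}.

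For large disturbances we improve on $\Delta'$ by changing the time scale. Put $\zeta=\sqrt s\,\|y\|_s$. Then $\zeta\le C\ell|w|$ and
\[
-C-C\zeta\le\Delta'\le C(\zeta+\zeta^2/s).
\]
By Lemma~\ref{lem:norms}(a), $\zeta$ is comparable to $s\max_i\big(|z_i(y)|^{1/j_i}/s\big)^{j_i}$.

If $\sz{y}\le s$, then $\zeta\le C\sz{y}\le Cs$, so $\Delta'\le C\zeta\le C\sz{y}$. We set $\Delta=\Delta'$.

If $\sz{y}>s$, then $\sz{y}\le C\zeta$. Keep the remainder of the plan, but use an admissible scale $s'\in[\sz{y},2\sz{y})$. By \eqref{eq:scales}, the new value of $Q$ is at most $CQ+2\|y\|_{s'}^2\le Cs'$. Therefore $V(x^+)\le k+C'\sz{y}\le V(x)+C'\sz{y}$ for a constant $C'$. We set $\Delta=\min\{\Delta',C'\sz{y}\}$.

In both cases $\Delta\le\Delta'$, $\Delta\le C\sz{y}$ and $|\Delta|\le C(1+\zeta)$. This proves \eqref{eq:d1} and \eqref{eq:d3}.

Finally, a coordinate of $y$ with weight $j$ has modulus at most
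\[
C\sum_{i=1}^jk^{j-i}\sz{w}^i\le C\sz{w}(k+\sz{w})^{j-1}.
\]
Since $j\le\nu$, we get $\sz{y}\le C\sz{w}^{1/\nu}(k+\sz{w})^{1-1/\nu}$. As $k\le V(x)$, \eqref{eq:d2} follows. \qed\medskip

Using \eqref{eq:d2} outside $F$ and \eqref{eq:Vsize} inside $F$, we also obtain
\begin{equation}\label{eq:restart}
V_t\le\bar V\quad\Longrightarrow\quad V_{t+1}\le C(1+\sz{w_t}).
\end{equation}
This remains true, with another $C$, if $\bar V$ is enlarged.

\subsection{Proof of Theorem~\ref{th:time}}\label{sec:prooftime}

\emph{Small disturbances.} By Assumption~\ref{as:small}, $S$ is bounded away from the origin. Hence the number $g_0$ in \eqref{eq:cand} is at least some $c_0>0$ everywhere outside $F$. Without noise, $V$ thus falls by at least $c_0$ per step until $F$ is reached, so
\begin{equation}\label{eq:TV}
T(x)\le V(x)/c_0<\infty .
\end{equation}

If $x_t\notin F$ and $V_t\le\bar V$, then $k$ and $s$ are bounded, and \eqref{eq:cand} gives
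\[
V_{t+1}\le V_t-c_0+C(|w_t|+|w_t|^2).
\]
So there are $\eta>0$ and an integer $K$ such that $K$ consecutive disturbances of norm at most $\eta$ force a visit to $F$ from any state of $S$. Such a run has conditional probability at least $p_\eta^K$. The expected number of visits to $S$ before $\tau$ is therefore at most $Kp_\eta^{-K}$.

\emph{Upper bound.} Sum \eqref{eq:d1} up to $\min\{\tau,t\}$, use $V\ge0$, and let $t\to\infty$. This gives
\[
\E\tau\le V(x)+2Kp_\eta^{-K}.
\]
To bound $V(x)$, take $k=T=T(x)$ and a noise-free plan that ends in $F$. Let $s$ be the smallest scale of the form $2^is_0$ with $s\ge\max\{\delta T,T^{1-1/(2\nu)}\}$. By Lemma~\ref{lem:norms}(c) and \eqref{eq:scales},
\[
Q\le C+C\frac Ts\Big(1+\frac Ts\Big)^{2\nu-2}\le CT^{1-1/(2\nu)}.
\]
Substitution in \eqref{eq:V} proves \eqref{eq:upper}.

\emph{Lower bound.} We may assume that $T$ is large. Fix an arbitrary $U$-valued input process, and let $e_t=\sum_{i<t}A^{t-1-i}w_i$. Along each sample path, the same inputs steer the noise-free plant to $x_t-e_t$. On $\{\tau<T\}$ we thus have
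\[
T\le\tau+T(x_\tau-e_\tau).
\]
Let $s\le T$ be an admissible scale within a factor two of $T^{1-1/(2\nu)}$. Apply \eqref{eq:TV}, bound $V$ by the choice $(0,s)$, and use the boundedness of $F$. This yields
\begin{equation}\label{eq:gap}
(T-\tau)_+\le C\Big(s+\max_{t\le T}\|e_t\|_s^2\Big).
\end{equation}

The critical part of $e_t$ is $A_c^tm_t$, where $m_t=\sum_{i<t}A_c^{-1-i}w_i^c$ is a martingale. Lemma~\ref{lem:norms}(c) and \eqref{eq:scales} give, for $t\le T$,
\[
\|e_t^c\|_s^2\le C(T/s)^{2\nu-1}\|m_t\|_T^2,\qquad\E\|m_T\|_T^2\le C .
\]
For the decaying part, $\E\max_{t\le T}\|e_t^d\|_s^2\le\sum_{t\le T}\E\|e_t^d\|_s^2\le CT/s$. By Doob's inequality, the right side of \eqref{eq:gap} has expectation at most
\[
C\big(s+(T/s)^{2\nu-1}\big)\le CT^{1-1/(2\nu)}.
\]
This proves \eqref{eq:lower}. Since $\tau_*(x)\ge1$, it also gives $T(x)\le C\tau_*(x)$, and the last assertion follows. \qed

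\subsection{Proof of Theorem~\ref{th:tail}}\label{sec:prooftail}

Enlarge $\bar V$ so that $V_0\le\bar V$. Fix $t$, $\theta\in(0,1]$ and a large $v$, and let
\[
\mathcal G=\{\sz{w_{t-i}}\le\theta(v+i)\ \text{ for }i=1,\dots,t\}.
\]
On $\mathcal G$ we have $|x_t^d|\le Cv$, because the inputs are bounded and $A_d^i$ decays geometrically. By \eqref{eq:Vsize},
\begin{equation}\label{eq:xV}
|x_t|\le Cv^\nu\quad\text{on }\mathcal G\cap\{V_t\le v\}.
\end{equation}

(a) A union bound gives
\begin{equation}\label{eq:Gc}
\Prb(\mathcal G^c)\le\sum_{i\ge1}\Prb\{\omega>\theta(v+i)\}\le\theta^{-1}\E(\omega-\theta v)_+ .
\end{equation}
It remains to show that $\Prb(\mathcal G\cap\{V_t>v\})\le Cv^{-\nu p}$ for a suitable $\theta$.

We use Freedman's inequality \cite{Fre} in the following form. Let $X_j\le\beta$ be supermartingale differences whose conditional second moments sum to at most $\Sigma$. Then, for $y>0$,
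\begin{equation}\label{eq:freedman}
\Prb\Big\{\max_l\sum_{j\le l}X_j\ge y\Big\}\le\Big(\frac{e\Sigma}{\beta y}\Big)^{y/\beta}.
\end{equation}

Let $\mathcal E_i$ be the part of $\mathcal G\cap\{V_t>v\}$ on which $t-i$ is the last time before $t$ with $V\le\bar V$. Put $r=v+i$. If $\theta$ is small and $v$ is large, \eqref{eq:restart} gives $V_{t-i+1}\le r/4$ on $\mathcal E_i$.

By \eqref{eq:d2}, there is $C_1$, independent of $\theta$, such that $\Delta_j\le C_1\theta^{1/\nu}r$ whenever $\bar V<V_j\le r$ and $\sz{w_j}\le\theta r$. For $t-i<j<t$, define
\[
X_j=\big(\min\{\Delta_j,C_1\theta^{1/\nu}r\}+1\big)\,\mathbf 1_{\{\bar V<V_j\le r\}} .
\]
By \eqref{eq:d1} these are supermartingale differences. For large $v$ they are at most $\beta=2C_1\theta^{1/\nu}r$. By \eqref{eq:d3}, their conditional second moments sum to at most $Cr^{2-\kappa}$.

On $\mathcal E_i$ we have $X_j\ge V_{j+1}-V_j+1$ as long as $V_j\le r$. If $V$ exceeds $r$ at some time in $(t-i,t]$, a partial sum of the $X_j$ is therefore at least $3r/4$. Otherwise their total is at least $v-r/4+i-1\ge r/2$. So \eqref{eq:freedman} with $y=r/2$ gives
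\[
\Prb(\mathcal E_i)\le\big(C\theta^{-1/\nu}r^{-\kappa}\big)^{1/(4C_1\theta^{1/\nu})}.
\]
Fix $\theta$ so small that the right side is $O(r^{-\nu p-1})$. Summing over $i$ gives $O(v^{-\nu p})$.

Together with \eqref{eq:xV} and \eqref{eq:Gc}, this proves the tail bound for large $R$. Enlarging $C$ covers all $R\ge1$. The moment bound follows by integration against $qR^{q-1}\,dR$ with $p>q$.

(b) Now $|\Delta_t|\le C(1+|w_t|)$. For small $\gamma'>0$, on $\{V_t>\bar V\}$,
\[
\E[e^{\gamma'\Delta_t}\mid\cF_t]\le1-\gamma'+C\gamma'^2\le1-\gamma'/2 .
\]
With \eqref{eq:restart}, this gives $\E e^{\gamma'V_{t+1}}\le(1-\gamma'/2)\E e^{\gamma'V_t}+C$. Hence $\sup_t\Prb\{V_t>v\}\le Ce^{-\gamma'v}$. For $\theta=1$, a union bound gives $\Prb(\mathcal G^c)\le Ce^{-cv}$. The claim follows from \eqref{eq:xV}. \qed

\subsection{Proof of Theorem~\ref{th:converse}}\label{sec:proofconverse}

Write $d=\nu_b$, and let $z_1,\dots,z_d$ be the coordinates of block $b$. For every $x$,
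\[
f_x(i):=\lambda_b^{-i}z_d(A^ix)=\sum_{j=1}^d\binom{i}{d-j}z_j(x)
\]
is a polynomial in $i$ of degree less than $d$. Put $r=\lceil R^{1/d}\rceil$, and consider the finite difference
\[
Y_t=\sum_{l=0}^d(-1)^l\binom dl\lambda_b^{-lr}z_d(x_{t+lr}).
\]

Expand $Y_t$ using \eqref{eq:sys}. The contribution of $x_t$ is a $d$-th difference of $f_{x_t}$, so it vanishes. The inputs contribute at most $Cr^d$ in modulus, however they are chosen. The noise contributes a sum $Z$ of $dr$ independent centered terms $Z_i$, whose law does not depend on $t$, and $\sum_i\E|Z_i|^2\le Cr^{2d-1}$. The last $r$ disturbances enter only through $x_{t+dr}$. The moduli of their terms are distributed as $|f_{w_0}(i)|$, $0\le i<r$.

If $|x_{t+lr}|\le R$ for all $l=0,\dots,d$, then $|Z|\le y:=C_2r^d$ for a suitable $C_2$. Averaging over $t$ gives
\begin{equation}\label{eq:piZ}
(d+1)\,\pi(R)\ge\Prb\{|Z|>y\}.
\end{equation}

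For large $r$ and every $w$, at least $r/2$ integers $i\in[0,r)$ satisfy
\begin{equation}\label{eq:poly}
|f_w(i)|\ge c\max_jr^{d-j}|z_j(w)|.
\end{equation}
Indeed, the maximum is comparable to the largest coefficient of $f_w$ as a polynomial in $i/r$. Any set of more than $r/2$ of these integers contains $d$ points at mutual distance at least $r/(4d)$. Lagrange interpolation bounds the coefficients by a constant times the largest modulus at those points.

If $\sz{w}_b>Kr$ with $K\ge1$, the right side of \eqref{eq:poly} is at least $cKr^d$. This exceeds $2y$ for a large constant $K$. Consequently,
\[
\sum_i\Prb\{|Z_i|>2y\}\ge\frac r2\,\Prb\{\sz{w_0}_b>Kr\}.
\]
By Chebyshev's inequality, for each $i$ the event
\[
\Big\{\Big|\sum_{l\ne i}Z_l\Big|\le y,\ \ \max_{l\ne i}|Z_l|\le2y\Big\}
\]
has probability at least $1-C/r\ge1/2$. It is independent of $Z_i$. Its intersections with $\{|Z_i|>2y\}$ are disjoint as $i$ varies, and each implies $|Z|>y$. Hence
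\[
\Prb\{|Z|>y\}\ge\frac r4\,\Prb\{\sz{w_0}_b>Kr\},
\]
and \eqref{eq:piZ} gives the first claim.

In the Gaussian case, \eqref{eq:poly} gives $\E|Z|^2\ge cr^{2d-1}\E|z_1(w_0)|^2$. The real or the imaginary part of $Z$ is thus a centered Gaussian with variance at least $cr^{2d-1}$. Therefore $\Prb\{|Z|>C_2r^d\}\ge e^{-Cr}$, which gives the second claim. \qed

\subsection{Proof of Theorem~\ref{th:moments}}\label{sec:proofmoments}

\emph{Necessity.} Since $w_0=x_1-Ax_0-Bu_0$, we have $\E|w_0|^q<\infty$, and Theorem~\ref{th:converse} applies. By Fatou's lemma,
\[
\int_0^\infty qR^{q-1}\pi(R)\,dR\le\sup_t\E|x_t|^q<\infty .
\]
Substituting $R=y^{\nu_b}$ shows that $\int_0^\infty y^{q\nu_b}\Prb\{\sz{w_0}_b>Cy\}\,dy$ is finite. This is the stated condition.

\emph{Sufficiency.} The pair $(A_c,B_c)$ is controllable. Choosing the inputs in groups of $n$, we can realize
\[
x^c_{(i+1)n}=A_c^nx^c_{in}+v_i+\tilde w_i
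\]
with inputs in $U$, for any $v_i$ in a small fixed ball. The $\tilde w_i$ are i.i.d., centered and square integrable.

Split the critical subspace into real invariant subspaces, one for each real block or conjugate pair of blocks. Give each its own smaller input ball. This produces decoupled, fully actuated subsystems. In the subsystem of $b$, every Jordan block has size $\nu_b$.

The matrix $(I+N)^n$ is similar to $I+N$ through a lower triangular matrix. A fixed lower triangular map $W$ satisfies $\sz{Wy}_b\le C(1+\sz{y}_b)$. By subadditivity, the size $\sz{\cdot}$ of the subsystem's noise, computed in the subsystem's own Jordan coordinates, is at most $C\sum_{t<n}(1+\sz{w_t}_b)$. It thus has a finite moment of order $q\nu_b+1$.

Apply rule \eqref{eq:rule} and Theorem~\ref{th:tail}(a), with $F=\emptyset$, to each subsystem. This gives $\sup_i\E|x^c_{in}|^q<\infty$. The intermediate times and the decaying part are bounded in $L^q$ because the inputs are bounded and $\E|w_0|^q<\infty$. \qed

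\section{Examples}\label{sec:examples}

Both examples use the integrator chain $A=I+N$, $B=(1,0,\dots,0)^T$, $U=[-1,1]$. We write $x_{t,j}$ for the $j$-th coordinate of $x_t$.

\subsection{Minimal relaxation alone can diverge}

Take $n=3$, i.i.d.\ noise $w_t\sim\mathcal N(0,I_3)$, and the relaxed constraints $|x_{i,3}|\le\bar y+h_i$ for $i=1,\dots,M$. Use the scenario version of \eqref{eq:cascade} from \cite{DGP}, with the loss $L(h)=h^Th$ of that paper's example. It imposes the constraints on a fixed finite number of sampled noise sequences, drawn either once or afresh at every step.

\begin{proposition}
For every $M\ge3$, every cost $J$ and every initial state, this receding-horizon controller gives $|x_t|\to\infty$ almost surely.
\end{proposition}

\noindent\emph{Proof.} If the scenarios are drawn once, condition on them. Let $\varpi_t$ be the largest scenario norm at time $t$. Suppose that
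\[
x_{t,3}>C(1+|x_{t,1}|+|x_{t,2}|+\varpi_t)
\]
with $C$ large. Then every predicted output exceeds $\bar y$ for all admissible inputs. Lowering the first input leaves the other predicted inputs unchanged, increases no $h_i$, and strictly lowers $h_3$. The first program therefore selects $u_t=-1$. The symmetric statement holds for negative $x_{t,3}$.

Call a state \emph{good at scale $r$} if, possibly after changing its sign, its coordinates satisfy
\[
0<x_1<3r,\qquad x_2=r^2,\qquad|x_3|<r^{5/2}.
\]
Start from such a state with $r$ large. By Kolmogorov's inequality and Gaussian tail bounds, the following holds with probability at least $1-Cr^{-1/3}$: during the next $10r$ steps, the partial sums of the noise have norm at most $r^{2/3}$, and $\varpi_t\le r$. We work on this event.

The first two coordinates are then $O(r)$ and $O(r^2)$. Hence $u_t=-1$ whenever $x_{t,3}>C_3r^2$, for a constant $C_3$. Whatever the inputs, $x_{t,3}$ increases by at least $r^2/3$ per step during the first $cr$ steps. It passes $C_3r^2$ within $O(\sqrt r)$ steps. From then on $u_t=-1$ until the first time $t'$ at which $x_{t,3}$ returns to or below that level.

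Put $\alpha=x_{0,1}/r$ and $\theta=t/r$. For $t\le\min\{t',10r\}$, the vector $(x_{t,1}/r,\,x_{t,2}/r^2,\,x_{t,3}/r^3)$ is uniformly within $o(1)$ of
\[
\Big(\alpha-\theta,\ \ 1+\alpha\theta-\frac{\theta^2}2,\ \ \theta+\frac{\alpha\theta^2}2-\frac{\theta^3}6\Big).
\]
The third component is positive until its simple zero $\theta_*=(3\alpha+\sqrt{9\alpha^2+24})/2<10$. Hence $t'/r=\theta_*+o(1)$.

At $\theta_*$ the first component is $-(\theta_*-\alpha)\in[-\theta_*,-2\theta_*/3]$. The second is $-(2+\alpha\theta_*/2)$, whose modulus is at least $\max\{2,\theta_*^2/6\}$. Also $|x_{t',3}|=O(r^2)$. Since $\sqrt6<3$, the state $x_{t'}$ is good at a scale of at least $1.3r$. The limiting curve avoids the origin, so $|x_t|\ge cr$ along the way.

The failure probabilities of successive rounds sum to $O(r^{-1/3})$. Every good state of large scale therefore leads to divergence with probability at least $1/2$. These states form a nonempty open set. From any bounded set, it is reached in one step with probability bounded away from zero. By L\'evy's zero-one law, each bounded set is almost surely visited only finitely often. \qed\medskip

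For this plant $F$ is bounded, and it is a neighbourhood of the origin when $\bar y$ is large. With the recovery step and $\delta=0$, all moments of the state are bounded and $\E\tau=T(x)+O(T(x)^{5/6})$.

\subsection{The exponent in the time estimate is sharp}

\begin{proposition}
Take $n=\nu\ge2$ and $w_t=B\xi_t$ with $\xi_t$ i.i.d.\ standard Gaussian. Let $F$ be a bounded Borel neighbourhood of the origin. There are states $x$ with $T(x)$ arbitrarily large and $\tau_*(x)\ge T(x)+cT(x)^{1-1/(2\nu)}$.
\end{proposition}

\noindent\emph{Proof.} Start from the state that the input $u\equiv-1$ steers to the origin in exactly $r$ steps without noise. Then $r-C\le T(x)\le r$. Let $e_t$ be the noise response, as in Section~\ref{sec:prooftime}. Since $u_t+1\ge0$ and $A^iB$ has nonnegative entries, every input satisfies
\[
x_{t,1}\ge r-t+e_{t,1},\qquad x_{t,\nu}\ge e_{t,\nu}-C(1+|t-r|)^\nu .
\]

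The first inequality and Doob's inequality give $\E(r-\tau)_+\le C\sqrt r$. By Donsker's theorem, $r^{1/2-\nu}e_{\lfloor r\theta\rfloor,\nu}$ converges to $(\nu-1)$-fold integrated Brownian motion. So, with probability bounded away from zero, $e_{t,\nu}\ge r^{\nu-1/2}$ for all $t\in[r/2,2r]$. On this event the second inequality forces $|\tau-r|\ge cr^{1-1/(2\nu)}$. Therefore
\[
\E\tau-r=\E|\tau-r|-2\,\E(r-\tau)_+\ge cr^{1-1/(2\nu)}-C\sqrt r .
\]
The first term dominates because $\nu\ge2$. \qed\medskip

Thus, for every $\nu\ge2$, no controller can lower the exponent in \eqref{eq:upper} over the class of plants considered here.

\end{document}
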